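\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{propo}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tolaw}{\stackrel{\mathcal L}{\rightarrow}}

\begin{document}
\title{Optimal Estimation for Conditionally Heteroscedastic Models when the Innovations are Sums of Heavy-Tailed Shocks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine what it costs, in a GARCH model, for the innovations to be attracted to a stable law without being stable. Each of the $n$ innovations is a normalized sum of $k$ unobserved shocks, whose tails are $c_\pm x^{-\alpha}+O(x^{-r})$ and whose law is otherwise unknown. The minimax rate for $\alpha$ is $n^{-1/2}+(nk)^{-(r-\alpha)/(2r-\alpha)}$; the second term is the optimal rate for a sample of $nk$ observed shocks. In the root-$n$ range, for $k=n^\kappa$ and outside a discrete set of $\kappa$, we find the exact efficiency bound and an estimator that attains it. The bound is a step function of $\kappa$. It is that of a stable model with one nuisance parameter for each integer between $\alpha$ and $\alpha+\alpha/(2\kappa)$. After $d$ steps, the bound for $\alpha$ has exact order $d^{\alpha-1}$ if $\alpha>1$, and it stays bounded if $\alpha<1$.
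\end{abstract}

\section{Introduction}

Since \citet{En} and \citet{Bo}, a financial return is usually modelled as the product of a predictable volatility and an independent innovation. The Gaussian quasi-likelihood estimator of a GARCH model converges at rate $\sqrt n$ when the innovation has a fourth moment \citep{BHK,FZ}, and more slowly when it has only a second one \citep{HY}. Other quasi-likelihoods recover the volatility dynamics under heavier tails \citep{BH,FQX}. Risk measurement also needs the tail of the innovation, and stable laws have been a candidate model for it since \citet{Ma}. Their likelihood theory is due to \citet{DM73} for independent data, and to \citet{Le} and \citet{TGL} for GARCH models.

The case for a stable law rests on a limit theorem: a daily innovation adds up many shocks. This makes the innovation only approximately stable, and \citet{DM83} showed that the fitted index can be misleading when stability fails. \citet{Le} therefore considered innovations that converge to a stable law as the sample grows, his main example being normalized sums. His Theorem~4.1 states that the stable pseudo maximum likelihood estimator has the same limit law as in the exactly stable model, so that the approximation would be free. The proof gives a central limit theorem for the centred score only. The centring term is $\sqrt n$ times a quantity that tends to zero at no specified speed. Thus the cost of the approximation was not determined. Computing the bias of one estimator would not determine it either, because a bias may be corrected. One has to measure the loss of information.

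We do this for the model
\begin{equation}\label{model}
\epsilon_t=\sigma_t\eta_t,\qquad
\sigma_t^2=1+\sum_{i=1}^q a_i\epsilon_{t-i}^2+\sum_{j=1}^p b_j\sigma_{t-j}^2,\qquad
\eta_t=k^{-1/\alpha}\sum_{i=1}^k\nu_{it}.
\end{equation}
Only $\epsilon_1,\dots,\epsilon_n$ are observed, $k=k_n\to\infty$, and the shocks $\nu_{it}$ are i.i.d.\ with tails $c_\pm x^{-\alpha}+O(x^{-r})$. The intercept is one because the scale of the shocks is free. We obtain three results.
\begin{itemize}
\item The minimax rate for $\alpha$ is $n^{-1/2}+(nk)^{-(r-\alpha)/(2r-\alpha)}$. The second term is the rate of \citet{HW} for $nk$ observations. Seeing only the sums therefore costs nothing in rate until the limit $n^{-1/2}$ is reached.
\item In the root-$n$ range, the unknown law of the shocks acts through finitely many pseudomoments. Their number depends on $\log k/\log n$, and it determines the exact efficiency bound. In the symmetric case with $1<\alpha<2<r$, the cost disappears when $k$ passes $n^{\alpha/(4-2\alpha)}$, and not before. This is $n^{4.5}$ for $\alpha=1.8$.
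\item As the number of pseudomoments grows, the cost is unbounded if $\alpha>1$ and bounded if $\alpha<1$. We find its exact order.
\end{itemize}
Our estimators require neither a density for the shocks nor a mixing condition.

Pseudomoments are classical in the stable limit theorem \citep{Cr,CW}. \citet{LXY} found optimal total variation rates in that theorem, and \citet{BCG} proved convergence in relative Fisher information. These works measure the distance from a sum to its limit. We need the Hellinger distance between two sums that are much closer to each other than to the limit. Minimax theory for the tail index \citep{HW,Dr} assumes that the individual variables are observed. Likelihood theory is available for block maxima \citep{BS}, and \citet{BN} fit stable laws to block sums, but we know of no optimality theory for block sums. We borrow several devices: roots of the empirical characteristic function of aggregated data \citep{LW}, ratios of characteristic exponents \citep{Pr,Be}, cancellation of bias across frequencies \citep{Bu}, and the centred volatility score \citep{DK}.

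Section~2 collects facts on stable laws and their domains of attraction. Section~3 gives the minimax rate and Section~4 the efficiency bound. Section~5 treats an example. All proofs are in Section~6.

\section{Stable distributions and their domains of attraction}

Let $\psi=(\alpha,\beta,\log\gamma)$ with $\alpha\in(0,1)\cup(1,2)$, $|\beta|<1$ and $\gamma>0$. The strictly stable density $f_\psi$ has characteristic function $e^{\Psi_\psi}$, where
\[
\Psi_\psi(u)=-|\gamma u|^\alpha\Big(1-i\beta\,\mathrm{sgn}(u)\tan\frac{\pi\alpha}2\Big)
=\int(e^{iux}-1-iux\one_{\alpha>1})\,\ell_\psi(x)\,dx,
\]
\[
\ell_\psi(x)=\alpha c_\pm|x|^{-1-\alpha}\ \text{ for }\pm x>0,\qquad
c_\pm=\frac{\gamma^\alpha(1\pm\beta)}{2\Gamma(1-\alpha)\cos(\pi\alpha/2)}.
\]
One has $f_\psi(x)\asymp(1+|x|)^{-1-\alpha}$ locally uniformly in $\psi$, and $f_\psi$ is unimodal \citep{Zo}.

For an integer $d\ge\lfloor\alpha\rfloor$ we enlarge the parameter to $\chi=(\psi,(\lambda_j)_{\alpha<j\le d})$, where $j$ is an integer and $\lambda_j\in\R$. Put
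\[
\Lambda_\chi(u)=\Psi_\psi(u)+\sum_{\alpha<j\le d}\lambda_j(iu)^j,\qquad
S_\psi=\frac1{f_\psi}\Big(\partial_\psi f_\psi,\ \big((-1)^jf_\psi^{(j)}\big)_{\alpha<j\le d}\Big),
\]
and $I_d(\psi)=\int S_\psi S_\psi^\top f_\psi$. With the convention $\widehat g(u)=\int e^{iux}g(x)dx$, the Fourier transform of $S_\psi f_\psi$ is $e^{\Psi_\psi}\partial_\chi\Lambda_\chi$. The third coordinate of $S_\psi$ is the scale score $\zeta_\psi(x)=-1-xf'_\psi(x)/f_\psi(x)$. We write $\iota_\psi=\int\zeta_\psi^2f_\psi$.

\begin{propo}\label{p:score}
The matrix $I_d(\psi)$ is positive definite. There is a function $W_\psi$ on $\R\setminus\{0\}$, continuous in $\psi$, such that
\begin{equation}\label{rep}
S_\psi(x)=S_\psi(0)+\int(e^{iux}-1)W_\psi(u)\,du.
\end{equation}
For all $\eps>0$, all integers $m,N\ge0$ and all multi-indices $b$, locally uniformly in $\psi$,
\[
|\partial_x^m\partial_\psi^bS_\psi(x)|\le K(1+|x|)^{\eps-m},\qquad |W_\psi(u)|\le K|u|^{-1-\eps}(1+|u|)^{-N}.
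\]
\end{propo}

Fix a non-integer $r>\max(1,\alpha)$. Let $\mathcal F(\psi,L)$ be the set of laws $F$ of a variable $\nu$ such that
\begin{equation}\label{hall}
|\PP(\pm\nu>x)-c_\pm x^{-\alpha}|\le Lx^{-r}\quad(x\ge1),\qquad E\nu=0\ \text{ if }\alpha>1.
\end{equation}
Put $\Delta_F(x)=\PP(\nu>x)-c_+x^{-\alpha}$ for $x>0$ and $\Delta_F(x)=c_-|x|^{-\alpha}-\PP(\nu<x)$ for $x<0$. The \emph{pseudomoments} of $F$ are $m_j(F)=j\int x^{j-1}\Delta_F(x)dx$, $\alpha<j<r$. They are bounded on $\mathcal F(\psi,L)$, locally uniformly in $\psi$. The next statement is a uniform version of a classical expansion.

\begin{propo}\label{p:exp}
Let $F\in\mathcal F(\psi,L)$, $d=\lfloor r\rfloor$ and
\begin{equation}\label{lambda}
\lambda_j=k^{1-j/\alpha}m_j(F)/j!.
\end{equation}
Then, uniformly in $u\in\R$, $k\ge1$ and $F$, and locally uniformly in $\psi$,
\[
\big|k\big(Ee^{iuk^{-1/\alpha}\nu}-1\big)-\Lambda_\chi(u)\big|\le Kk^{1-r/\alpha}|u|^r.
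\]
\end{propo}

Our lower bounds hold around every law of the following kind. We call $F$ \emph{regular}, with parameter $\psi$ and constant $M$, if it is centred when $\alpha>1$ and has a density $g$ of total variation at most $M$ such that
\begin{equation}\label{regular}
g(x)\ge M^{-1}(1+|x|)^{-1-\alpha},\qquad |g(x)-\ell_\psi(x)|\le M|x|^{-1-r}\qquad(x\ne0).
\end{equation}
Then $F\in\mathcal F(\psi,M)$ and $m_j(F)=\int x^j(g-\ell_\psi)$. Stable laws are regular for $r\le2\alpha$, and Student laws for $r\le\alpha+2$. For any $\psi$, a law that is regular for every $r$ is obtained by taking $g=\ell_\psi$ outside a large interval and a suitable positive step function inside it.

\section{Conditionally heteroscedastic model with aggregated innovations}

We start \eqref{model} from $\epsilon_t=\sigma_t=0$ for $t\le0$. Let $\theta=(a_1,\dots,a_q,b_1,\dots,b_p)$ with $q\ge1$, and let $\tau=(\theta,\psi)$. Write $\sigma_t(\theta)$ for the volatility computed from the observations with the parameter $\theta$, and put
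\[
\eta_t(\theta)=\epsilon_t/\sigma_t(\theta),\qquad D_t(\theta)=\partial_\theta\log\sigma_t(\theta).
\]
We work near a point $\tau_0=(\theta_0,\psi_0)$, under the following assumptions.
\begin{itemize}
\item[\textbf{A1}] $k=k_n\to\infty$, $\alpha_0\in(0,1)\cup(1,2)$, $|\beta_0|<1$, and $r>\max(1,\alpha_0)$ is not an integer.
\item[\textbf{A2}] $\theta_0$ is interior to a compact convex set $\Theta\subset(0,\infty)^{p+q}$ on which $\sum_jb_j<1$.
\item[\textbf{A3}] The GARCH model with parameter $\theta_0$ and innovation density $f_{\psi_0}$ has a negative top Lyapunov exponent.
\item[\textbf{A4}] At $\theta_0$, the polynomials $\mathcal A_\theta(z)=\sum a_iz^i$ and $\mathcal B_\theta(z)=1-\sum b_jz^j$ have no common root.
\end{itemize}
We call the stationary version of the model in \textbf{A3} the \emph{limit model}, and mark its variables by $^\circ$. Let $\mu$ and $\Sigma$ be the mean and the covariance matrix of $D=D_0^\circ(\theta_0)$. The subscript $\psi_0$ is omitted from $f,\ell,\Psi,S,W,\zeta,\iota$, and $Z$ denotes a variable with density $f$, independent of $D$.

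A sequence of true parameters and shock laws $(\tau_n,F_n)$ is \emph{admissible} if $\tau_n\to\tau_0$ and $F_n\in\mathcal F(\psi_n,L)$. A statement that holds along all admissible sequences is locally uniform in $\tau$ and uniform over the class \eqref{hall}, which contains discrete laws.

The estimators are built as follows, for a given integer $d$. They are defined arbitrarily on the events, of vanishing probability, where the formulas have no meaning.
\begin{itemize}
\item Step 1. Let $\Phi(y,x)=y+\log(1+e^{-2y}x^2)$. Minimize the Cauchy criterion $\sum_t\Phi(y+\log\sigma_t(\theta),\epsilon_t)$ over $(\theta,y)\in\Theta\times\R$. Round the resulting $\theta$ to the nearest point $\tilde\theta$ of $n^{-1/2}\mathbb Z^{p+q}$.
\item Step 2. Let $\tilde\phi(u)=n^{-1}\sum_te^{iu\eta_t(\tilde\theta)}$ and $\tilde\Lambda=k(\tilde\phi^{1/k}-1)$, with the continuous root that equals one at $u=0$.
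\item Step 3. Write $Q(z)=\prod_{j=1}^d(z-2^j)=\sum_lQ_lz^l$. For $h>0$, put
\[
\tilde Q(h)=\sum_lQ_l\,\tilde\Lambda(2^lh),\qquad\tilde\alpha(h)=\log_2|\tilde Q(2h)/\tilde Q(h)|.
\]
This filter removes $u,\dots,u^d$ and multiplies $\Psi_\psi$ by $Q(2^\alpha)\ne0$. Define $\tilde\psi$ by $\tilde\alpha=\tilde\alpha(1)$ and $\Psi_{\tilde\psi}(1)=\tilde Q(1)/Q(2^{\tilde\alpha})$.
\item Step 4. Let $\bar D(\theta)$ and $\bar\Sigma(\theta)$ be the empirical mean and covariance of the $D_t(\theta)$. Put
\[
U_n(\theta,\psi)=\frac1n\sum_t\{D_t(\theta)-\bar D(\theta)\}\zeta_\psi(\eta_t(\theta)),\qquad
\hat\theta=\tilde\theta+\{\iota_{\tilde\psi}\bar\Sigma(\tilde\theta)\}^{-1}U_n(\tilde\theta,\tilde\psi).
\]
\end{itemize}
In this section $d=\lfloor r\rfloor$. Define
\[
\delta_n(\alpha)=n^{-1/2}+(nk)^{-\frac{r-\alpha}{2r-\alpha}},\qquad
h_n(\alpha)=\min\big\{1,\ k^{1/\alpha}(nk)^{-1/(2r-\alpha)}\big\}.
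\]
Let $\hat h$ be $h_n(\tilde\alpha(n^{-1/4}))$ rounded down to an integer power of two.

\begin{theo}\label{t:rate}
Assume \textbf{A1}--\textbf{A4}.
\begin{itemize}
\item[(i)] Along every admissible sequence,
\[
\tilde\alpha(\hat h)-\alpha_n=O_P(\delta_n(\alpha_n)),\qquad \sqrt n(\hat\theta-\theta_n)\tolaw\mathcal N(0,(\iota\Sigma)^{-1}).
\]
\item[(ii)] Let $F_0\in\mathcal F(\psi_0,L_0)$ be regular, with $L_0<L$. There are $c>0$ and an admissible sequence $(\tau_n,F_n)$ such that, for all estimators $T_n$,
\[
\liminf_n\Big\{\PP_{\tau_0,F_0}\big(|T_n-\alpha_0|\ge c\,\delta_n(\alpha_0)\big)+\PP_{\tau_n,F_n}\big(|T_n-\alpha_n|\ge c\,\delta_n(\alpha_n)\big)\Big\}>0.
\]
\end{itemize}
\end{theo}

\begin{rem}
The rate $\sqrt n$ is thus attainable for $\alpha$ precisely when $k$ is at least of order $n^{\alpha/(2r-2\alpha)}$. The matrix $(\iota\Sigma)^{-1}$ is the information bound for $\theta$ in the exactly stable model. So the volatility dynamics are estimated without loss, however slowly $k$ grows.
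\end{rem}

\section{When the number of shocks is a power of the sample size}

We add one assumption.
\begin{itemize}
\item[\textbf{B}] $\log k/\log n\to\kappa\in(0,\infty]$, and $r_*:=\alpha_0+\alpha_0/(2\kappa)$ satisfies $r_*<r$.
\end{itemize}
By \eqref{lambda}, the effect of the $j$th pseudomoment is much larger than $n^{-1/2}$ when $j<r_*$, and much smaller when $j>r_*$. Let $J_d$ be the covariance matrix of the vector $(D\zeta(Z),S(Z))$, and let $\Omega_d$ be the block of $J_d^{-1}$ that corresponds to $\tau$. For $d=\lfloor\alpha_0\rfloor$ there is no $\lambda_j$, and $\Omega_d$ is the inverse Fisher information of the limit model.

The construction needs one more step. Put
\[
\mathcal E_k(z)=\Big(\frac{1+z/k}{\max(1,|1+z/k|)}\Big)^k,\qquad z\in\mathbb C.
\]
\begin{itemize}
\item Step 5. Interpolate $\tilde\Lambda-\Psi_{\tilde\psi}$ at $u=1,\dots,d-\lfloor\tilde\alpha\rfloor$ by a polynomial $\sum_{\tilde\alpha<j\le d}\lambda_j(iu)^j$, and let $\tilde\lambda_j=\operatorname{Re}\lambda_j$. With $\tilde\chi=(\tilde\psi,\tilde\lambda)$, put
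\begin{equation}\label{onestep}
\hat\chi=(\hat\psi,\hat\lambda)=\tilde\chi+I_d(\tilde\psi)^{-1}\int\Big\{\frac1n\sum_te^{iu\eta_t(\hat\theta)}-\mathcal E_k(\Lambda_{\tilde\chi}(u))\Big\}W_{\tilde\psi}(u)\,du,
\end{equation}
and $\hat\tau=(\hat\theta,\hat\psi)$.
\end{itemize}

\begin{theo}\label{t:eff}
Assume \textbf{A1}--\textbf{A4} and \textbf{B}, and take $d=\lfloor r_*\rfloor$ in Steps 3--5.
\begin{itemize}
\item[(i)] Along every admissible sequence, $\sqrt n(\hat\tau-\tau_n)\tolaw\mathcal N(0,\Omega_d)$.
\item[(ii)] Suppose that $r_*$ is not an integer. Let $F_0\in\mathcal F(\psi_0,L)$ be regular, let $\eps>0$, and let $\mathsf L\ge0$ be a bounded, continuous, even and quasi-convex loss. For all estimators $T_n$,
\[
\lim_{C\to\infty}\liminf_n\ \sup\,E_{\tau,F}\,\mathsf L\big(\sqrt n(T_n-\tau)\big)\ \ge\ \int\mathsf L\,d\mathcal N(0,\Omega_d),
\]
where the supremum is over $|\tau-\tau_0|\le Cn^{-1/2}$ and $F\in\mathcal F(\psi,L)$ with $\|F-F_0\|_{TV}\le\eps$. Equality holds for $T_n=\hat\tau$.
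\end{itemize}
\end{theo}

\begin{rem}
The bound depends on neither $F_0$, $L$ nor $r$. The estimator needs none of them. Indeed $\tilde\alpha(1)$ is consistent for any choice of $d$. When $r_*$ is not an integer, $\lfloor\tilde\alpha(1)\{1+\log n/(2\log k)\}\rfloor$ therefore equals $\lfloor r_*\rfloor$ with probability tending to one.
\end{rem}

The matrices $\Omega_d$ are nondecreasing in $d$. Since $(D-\mu)\zeta(Z)$ is orthogonal to $S(Z)$, their $\theta$-block is always $(\iota\Sigma)^{-1}$, and their diagonal entry for $\alpha$ is
\[
V_d=\big(I_d(\psi_0)^{-1}\big)_{11}.
\]
This number does not involve the volatility. It is defined for every $d$, and all values of $d$ occur when the shocks have exactly Pareto tails.

\begin{theo}\label{t:cost}
\begin{itemize}
\item[(i)] If $1<\alpha_0<2$ and $\beta_0=0$, then $\Omega_2\ne\Omega_1$.
\item[(ii)] If $1<\alpha_0<2$, then $V_d\asymp d^{\alpha_0-1}$ as $d\to\infty$.
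\item[(iii)] If $0<\alpha_0<1$, then $\sup_dV_d<\infty$.
\end{itemize}
\end{theo}

\begin{rem}
We have $r_*<2$ if and only if $\kappa>\alpha_0/(4-2\alpha_0)$. Part (i) thus gives the threshold announced in the introduction. The contrast between (ii) and (iii) comes from analyticity. For $\alpha>1$, convolution with a stable density produces entire functions, and such a function cannot vanish to a high order at the origin without being small on a long interval. For $\alpha<1$ it can produce functions with compact support.
\end{rem}

\begin{rem}
We do not determine the exact constant when $r_*\ge r$ or when $r_*$ is an integer, although Theorem~\ref{t:rate} gives the rate there. The estimators use $k$, and that of Theorem~\ref{t:rate} also uses $r$. The lower bounds allow both to be known. All results hold for directly observed sums $\eta_t$, by deleting $\theta$ from the proofs.
\end{rem}

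\section{An example}

Most of the indices that \citet{Le} fits to financial returns lie between $1.75$ and $1.9$, and his simulations use Student shocks. Take $\alpha_0=1.8$, let $F_0$ be the Student law with $1.8$ degrees of freedom, and let $r=3.8$. Then $r_*=1.8+0.9/\kappa$, and the theorems give the following table.
\begin{center}
\begin{tabular}{|c|c|c|c|}\hline
$k=n^\kappa$&rate for $\alpha$&nuisance parameters&exact bound\\\hline
$\kappa>4.5$&$n^{-1/2}$&none&$\Omega_1$\\
$0.75<\kappa<4.5$&$n^{-1/2}$&$m_2$&$\Omega_2$\\
$0.45<\kappa<0.75$&$n^{-1/2}$&$m_2,m_3$&$\Omega_3$\\
$0<\kappa<0.45$&$(nk)^{-10/29}$&--&--\\\hline
\end{tabular}
\end{center}
For $n=1000$, the three thresholds $n^\kappa$ are about $3\times10^{13}$, $180$ and $22$. These are only orders of magnitude. They show how far apart the two requirements are: a modest number of shocks permits root-$n$ inference, while a very large number is needed before the innovations can be treated as stable.

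\section{Proofs}

The constants $K$, $c>0$ and $\rho\in(0,1)$ may change from one formula to the next. Statements along sequences are meant for large $n$.

\subsection{Proof of Propositions~\ref{p:score} and \ref{p:exp}}

\begin{proof}[Proof of Proposition~\ref{p:score}]
Let $z=-\Psi_\psi(1)$, so that $\operatorname{Re}z>0$. Rotating the contour in the inversion formula by a small angle $\omega>0$ gives, for $x>0$,
\[
f_\psi(x)=\frac1\pi\operatorname{Re}\int_0^{e^{-i\omega}\infty}e^{-iux}(e^{-zu^\alpha}-1)\,du.
\]
The subtracted term contributes only to the imaginary part. Differentiating under the integral, and arguing symmetrically for $x<0$, we get
\begin{equation}\label{derf}
|\partial_x^m\partial_\psi^bf_\psi(x)|\le K(1+|x|)^{-1-\alpha-m}\log^{|b|}(2+|x|).
\end{equation}
For $|x|\le1$ this follows from the unrotated formula. The lower bound on $f_\psi$ and the Leibniz rule give the bounds on $S_\psi$.

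Take a smooth dyadic partition of unity $(p_l)_{l\ge0}$, with $p_l$ supported where $1+|x|\asymp2^l$. Write $p_lS_\psi(x)=\int e^{iux}W_l(u)du$. Integration by parts gives $|W_l(u)|\le K2^{l(1+\eps)}(1+2^l|u|)^{-N}$ for every $N$. Then $W_\psi=\sum_lW_l$ has the stated properties.

Finally, the coordinates of $\partial_\chi\Lambda_\chi$ span, on $u>0$, the same real space as $zu^\alpha\log u+z_1u^\alpha$, $iu^\alpha$, $zu^\alpha$ and the $(iu)^j$, for some $z_1\in\mathbb C$. These are linearly independent over $\R$, so $I_d(\psi)$ is positive definite.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:exp}]
We have $|\Delta_F(x)|\le K\min(|x|^{-\alpha},|x|^{-r})$. Integration by parts gives
\[
Ee^{iv\nu}-1-\Psi_\psi(v)=iv\int(e^{ivx}-\one_{\alpha>1})\Delta_F(x)\,dx.
\]
Replacing $e^{ivx}$ by its Taylor polynomial of degree $d-1$ produces $\sum_{\alpha<j\le d}m_j(F)(iv)^j/j!$. The error is at most $K|v|\int\min(|vx|^{d-1},|vx|^d)|x|^{-r}dx\le K|v|^r$, because $d<r<d+1$. Take $v=uk^{-1/\alpha}$.
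\end{proof}

\subsection{The volatility and the residuals}

Fix an admissible sequence. Let $\phi_n$ be the characteristic function of $\eta_t$, and put
\[
\Lambda_n(u)=k\big(Ee^{iuk^{-1/\alpha_n}\nu_{11}}-1\big),\qquad\varrho_n=k^{1-r/\alpha_n}.
\]
Then $\phi_n=\mathcal E_k(\Lambda_n)$. The map $\mathcal E_k$ is $1$-Lipschitz, because the projection on the unit disc is $1$-Lipschitz and $z^k$ is $k$-Lipschitz on that disc. By Proposition~\ref{p:exp}, $\Lambda_n\to\Psi$ locally uniformly, and $|1-\phi_n(u)|\le|\Lambda_n(u)|\le K|u|^{\alpha_n}$ for bounded $u$. The truncation inequality now gives
\begin{equation}\label{weak}
\eta_t\tolaw Z,\qquad\PP(|\eta_t|>x)\le Kx^{-\alpha_n}.
\end{equation}
Put $Y_t=(\epsilon_t,\log\sigma_t(\cdot))\in\R\times C^2(\Theta)$ and $N_t=\|\log\sigma_t(\cdot)\|_{C^2(\Theta)}$.

\begin{lem}\label{l:vol}
(i) For some $s>0$ and every $m\ge1$, $E|\epsilon_t|^{2s}$ and $EN_t^m$ are bounded uniformly in $t$ and $n$.

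(ii) Let $H(y,z)$ be continuous, with $z$ in a compact Euclidean set. If $\sup_z|H(Y_t,z)|$ is bounded in $L^2$ uniformly in $t$ and $n$, then $n^{-1}\sum_tH(Y_t,z)\to EH(Y_0^\circ,z)$ in probability, uniformly in $z$.
\end{lem}

\begin{proof}
In the vector form of \citet{BP}, $\epsilon_t^2$ is a coordinate of
\begin{equation}\label{series}
\sum_{0\le l<t}A_t\cdots A_{t-l+1}\,\underline b_{t-l},
\end{equation}
where $(A_t,\underline b_t)$ is a polynomial function of $(\theta_n,\eta_t)$. By \textbf{A3}, $E\log\|A^\circ_{l_0}\cdots A^\circ_1\|<0$ for some $l_0$. Hence $E\|A^\circ_{l_0}\cdots A^\circ_1\|^s<1$ for small $s$. By \eqref{weak}, this inequality persists for large $n$, as in \citet[Section~7.3]{Le}. So the $l$th term of \eqref{series} has $s$th moment at most $K\rho^l$, and $E|\epsilon_t|^{2s}\le K$.

Next, with $\sum_l\varpi_l(\theta)z^l=\mathcal A_\theta(z)/\mathcal B_\theta(z)$,
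\begin{equation}\label{arch}
\sigma_t^2(\theta)=\varpi_{0t}(\theta)+\sum_{1\le l<t}\varpi_l(\theta)\epsilon_{t-l}^2.
\end{equation}
Here $\varpi_{0t}\ge1$ converges to $1/\mathcal B_\theta(1)$ in $C^2(\Theta)$. Each $\varpi_l$ is a polynomial of degree at most $l$ with nonnegative coefficients, and $\varpi_l\le K\rho^l$. The coordinates of $\theta$ are bounded below, so the first two derivatives of $\varpi_l$ are at most $Kl^2\varpi_l$. For $j=1,2$, therefore,
\[
\frac{|\partial_\theta^j\sigma_t^2(\theta)|}{\sigma_t^2(\theta)}\le K+K\sum_ll^2\min(1,\rho^l\epsilon_{t-l}^2)\le K+K\sum_ll^2(\rho^l\epsilon_{t-l}^2)^{s/m}.
\]
The last bound also holds for $\log\sigma_t^2(\theta)$. As $m$ is arbitrary, Minkowski's inequality proves (i).

For (ii), realize $\eta_t$ and $\eta_t^\circ$ as quantile transforms of the same i.i.d.\ uniform variables. Each term of \eqref{series} then converges in probability to its counterpart in the limit model, uniformly in $t$. The remainders of \eqref{series} and \eqref{arch} are geometrically small in $s$th moment. Hence $\sup_{t\ge t_0}\PP(\|Y_t-Y_t^\circ\|>\eps)\to0$ as $n,t_0\to\infty$. By continuity and uniform integrability, $n^{-1}\sum_tE\sup_z|H(Y_t,z)-H(Y_t^\circ,z)|\to0$. The ergodic theorem for the random continuous functions $H(Y_t^\circ,\cdot)$ completes the proof.
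\end{proof}

\begin{lem}\label{l:cauchy}
The matrix $\Sigma$ is positive definite, and $\tilde\theta-\theta_n=O_P(n^{-1/2})$.
\end{lem}

\begin{proof}
We begin with the usual identification argument \citep{FZ}. A series $\sum_lx_l(\epsilon^\circ_{t-l})^2$ is a.s.\ constant only if all $x_l$ vanish, since its first nonzero term is nondegenerate given the past. If $\sigma_t^\circ(\theta)/\sigma_t^\circ(\theta_0)$ is constant, then $\mathcal A_\theta/\mathcal B_\theta$ is thus proportional to $\mathcal A_{\theta_0}/\mathcal B_{\theta_0}$. By \textbf{A4}, $\mathcal B_\theta=\mathcal B_{\theta_0}$. The intercepts show that the constant is one, so $\theta=\theta_0$. Similarly, suppose that $v^\top D$ equals a constant $x$, and denote the derivative in the direction $v$ by a dot. Then $\dot{\mathcal A}\mathcal B-\mathcal A\dot{\mathcal B}=2x\mathcal A\mathcal B$ at $\theta_0$. So $\mathcal B$ divides $\dot{\mathcal B}$, which forces $\dot{\mathcal B}=0$. The intercepts give $x=0$, and then $\dot{\mathcal A}=0$. Hence $\Sigma$ is positive definite.

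The function $\Phi$ is convex in $y$, and its first two derivatives in $y$ are bounded. The function $\bar\Phi(y)=E\Phi(y,Z)$ satisfies $\bar\Phi''>0$ and $\bar\Phi(y)\ge|y|-K$. Let $y_0$ be its minimizer. By Lemma~\ref{l:vol}, the criterion divided by $n$ converges locally uniformly to a constant plus
\[
E\bar\Phi\big(y+\log\{\sigma_0^\circ(\theta)/\sigma_0^\circ(\theta_0)\}\big).
\]
This has the unique minimizer $(\theta_0,y_0)$ and tends to infinity with $|y|$, uniformly in $\theta$. Convexity in $y$ confines the empirical minimizer to a compact set with probability tending to one, so it is consistent.

Let $y_n\to y_0$ minimize $E\Phi(y,\eta_t)$. At $(\theta_n,y_n)$, the normalized gradient is $n^{-1}\sum_t\partial_y\Phi(y_n,\eta_t)(D_t(\theta_n),1)$. This is an average of martingale differences, so it is $O_P(n^{-1/2})$. On shrinking neighbourhoods of $(\theta_0,y_0)$, the normalized Hessian converges to $\bar\Phi''(y_0)$ times the second moment matrix of $(D,1)$, which is invertible. The rate follows, and rounding preserves it.
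\end{proof}

\begin{lem}\label{l:ecf}
For every bounded deterministic sequence $u_n>0$,
\[
\tilde\Lambda(u_n)-\Lambda_n(u_n)=O_P\big(n^{-1/2}u_n^{\alpha_n/2}+\varrho_nu_n^r\big).
\]
\end{lem}

\begin{proof}
A ball of radius $Cn^{-1/2}$ contains a bounded number of grid points. By Lemma~\ref{l:cauchy} we may thus replace $\tilde\theta$ by a deterministic $\theta_n'=\theta_n+O(n^{-1/2})$. The residuals are $\varsigma_t\eta_t$, where $\varsigma_t=\sigma_t(\theta_n)/\sigma_t(\theta_n')$ is predictable and $|\log\varsigma_t|\le KN_tn^{-1/2}$. Hence $\max_t|\varsigma_t-1|\to0$ in probability, and we may truncate $\varsigma_t$ to $[1/2,2]$.

For bounded $u>0$, the martingale differences $e^{iu\varsigma_t\eta_t}-\phi_n(u\varsigma_t)$ have conditional variance at most $2|1-\phi_n(u\varsigma_t)|\le Ku^{\alpha_n}$. By Proposition~\ref{p:exp},
\[
|\phi_n(u\varsigma_t)-\phi_n(u)|\le|\Lambda_n(u\varsigma_t)-\Lambda_n(u)|\le Ku^{\alpha_n}N_tn^{-1/2}+K\varrho_nu^r.
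\]
So $\tilde\phi(u_n)-\phi_n(u_n)$ has the stated order.

The empirical law of the residuals converges weakly, in probability, to that of $Z$. Thus $\tilde\phi$ and $\phi_n$ converge locally uniformly to $e^\Psi$, which has no zero. With probability tending to one, their continuous logarithms are then bounded on a given interval and differ there by at most $K|\tilde\phi-\phi_n|$. Finally $z\mapsto k(e^{z/k}-1)$ is Lipschitz on bounded sets, uniformly in $k$.
\end{proof}

\subsection{Proof of the upper bound in Theorem~\ref{t:rate}}

For deterministic $h\le1$, possibly depending on $n$, Proposition~\ref{p:exp} and Lemma~\ref{l:ecf} give
\[
\tilde Q(h)=Q(2^{\alpha_n})\Psi_{\psi_n}(h)\{1+O_P(x_n(h))\},\qquad x_n(h)=(nh^{\alpha_n})^{-1/2}+\varrho_nh^{r-\alpha_n},
\]
and likewise at $2h$. So $\tilde\alpha(h)-\alpha_n=O_P(x_n(h))$ whenever $x_n(h)\to0$. Substitution shows that $x_n(h)=O(\delta_n(\alpha_n))$ if $h\asymp h_n(\alpha_n)$.

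The pilot estimator $\tilde\alpha(n^{-1/4})$ has error $O_P(n^{-c})$. Near $\alpha_0$, the function $\log h_n$ is Lipschitz with constant $O(\log n)$, because it vanishes identically once $\log k$ exceeds a fixed multiple of $\log n$. With probability tending to one, $\hat h$ is therefore one of at most three deterministic numbers comparable to $h_n(\alpha_n)$. This proves the first claim.

For the second claim we allow any $d$. Since $\tilde\Lambda(u)\to\Psi(u)$ in probability, $\tilde\psi$ is consistent. Let $S^c_\psi=S_\psi-ES_\psi(\eta_t)$, let $\zeta^c_\psi$ be its third coordinate, and put
\[
\GG_n(\psi)=n^{-1/2}\sum_t\big(D_t(\theta_n)\zeta^c_\psi(\eta_t),\ S^c_\psi(\eta_t)\big),\qquad\GG_n(\psi_0)=(\GG_n^1,\GG_n^2).
\]
The summands and their $\psi$-derivatives are martingale differences. By Proposition~\ref{p:score}, \eqref{weak} and Lemma~\ref{l:vol}, all their moments are bounded, uniformly on a ball around $\psi_0$. The Sobolev embedding $H^3\subset C^1$ on this ball gives $\sup|\partial_\psi\GG_n|=O_P(1)$. The conditional covariances converge by Lemma~\ref{l:vol}(ii), so the martingale central limit theorem applies. Thus
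\begin{equation}\label{clt}
\GG_n(\tilde\psi)=\GG_n(\psi_0)+o_P(1),\qquad\GG_n(\psi_0)\tolaw\mathcal N(0,J_d).
\end{equation}
Write $I=I_d(\psi_0)$, and let $\mathsf e_j$ be the coordinate vectors. Integration by parts gives
\begin{equation}\label{parts}
E[ZS'(Z)]=E[S(Z)\zeta(Z)]=I\mathsf e_3.
\end{equation}
Since $|\eta_t(\theta)|\le|\epsilon_t|$, Lemma~\ref{l:vol}(ii) applies to the averages that make up $\partial_\theta U_n$. By \eqref{parts} and the independence of the innovation from the past, $\partial_\theta U_n\to-\iota\Sigma$ on shrinking neighbourhoods of $\tau_0$. Also $U_n$ is unchanged when $\zeta_\psi$ is replaced by $\zeta^c_\psi$. A Taylor expansion, Lemma~\ref{l:cauchy} and \eqref{clt} give
\begin{equation}\label{lintheta}
\iota\Sigma\sqrt n(\hat\theta-\theta_n)=\GG_n^1-\mu\,\mathsf e_3^\top\GG_n^2+o_P(1).
\end{equation}
The right side converges in law to $\mathcal N(0,\iota\Sigma)$.\qed

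\subsection{Proof of the asymptotic normality in Theorem~\ref{t:eff}}

Let $\chi_n$ consist of $\psi_n$ and the numbers \eqref{lambda} for $F_n$ with $j\le d$. Both $r$ and $d+1$ exceed $r_*$. Hence $\varrho_n=o(n^{-1/2})$, and Proposition~\ref{p:exp} gives, uniformly in $u$,
\begin{equation}\label{bias}
|\phi_n(u)-\mathcal E_k(\Lambda_{\chi_n}(u))|\le|\Lambda_n(u)-\Lambda_{\chi_n}(u)|\le o(n^{-1/2})(|u|+|u|^r).
\end{equation}
The estimator $\tilde\chi$ is a smooth function of finitely many values of $\tilde\Lambda$, and this function returns $\chi$ when it is applied to $\Lambda_\chi$. By Lemma~\ref{l:ecf}, $\tilde\chi-\chi_n=O_P(n^{-1/2})$.

Using \eqref{rep}, split the integral in \eqref{onestep} into
\begin{align*}
T_1&=\frac1n\sum_tS_{\tilde\psi}^c(\eta_t(\hat\theta)),\qquad
T_2=\int\{\phi_n-\mathcal E_k(\Lambda_{\chi_n})\}W_{\tilde\psi},\\
T_3&=\int\{\mathcal E_k(\Lambda_{\chi_n})-\mathcal E_k(\Lambda_{\tilde\chi})\}W_{\tilde\psi}.
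\end{align*}
A Taylor expansion in $\theta$, with Lemma~\ref{l:vol}, \eqref{clt} and \eqref{parts}, gives
\[
\sqrt n\,T_1=\GG_n^2-I\mathsf e_3\mu^\top\sqrt n(\hat\theta-\theta_n)+o_P(1).
\]
By \eqref{bias} and the bound on $W_\psi$, $\sqrt n\,T_2=o_P(1)$.

For $T_3$, first replace $\tilde\chi$ by a deterministic sequence with $\sqrt n(\tilde\chi-\chi_n)\to w$. For fixed $u\ne0$ we have $\operatorname{Re}\Psi(u)<0$, so the projection in $\mathcal E_k$ is eventually inactive. Thus $\sqrt n$ times the expression in braces converges to $-e^\Psi w^\top\partial_\chi\Lambda=-\widehat{(w^\top Sf)}$. By the Lipschitz property it is bounded by $K(|u|^c+|u|^{d+2})$. Dominated convergence, \eqref{rep} and $\int Sf=0$ give
\[
\sqrt n\,T_3\to-\int\{S(x)-S(0)\}\,w^\top S(x)f(x)\,dx=-Iw.
\]
This holds for every such sequence, so it is locally uniform in $w$. Hence $\sqrt n\,T_3=-I\sqrt n(\tilde\chi-\chi_n)+o_P(1)$ for the actual estimator. Collecting the terms,
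\[
I\sqrt n(\hat\chi-\chi_n)+I\mathsf e_3\mu^\top\sqrt n(\hat\theta-\theta_n)=\GG_n^2+o_P(1).
\]
Since
\[
J_d=\begin{pmatrix}\iota(\Sigma+\mu\mu^\top)&\mu\,\mathsf e_3^\top I\\ I\mathsf e_3\mu^\top&I\end{pmatrix},
\]
this equation and \eqref{lintheta} say that $J_d\sqrt n(\hat\theta-\theta_n,\hat\chi-\chi_n)=\GG_n(\psi_0)+o_P(1)$. We conclude by \eqref{clt}.\qed

\subsection{A Hellinger expansion for sums}

Here $\chi$ and $S$ have order $\lfloor r\rfloor$. Let $F_0$ and $F_n$ be regular, with parameters $\psi_0$ and $\psi_n$ and a common constant. Let $\chi_n^0$ and $\chi_n$ be the corresponding vectors, given by \eqref{lambda}. Let $f_n^0$ and $f_n$ be the corresponding densities of $\eta_t$. Put $\bar\varrho_n=k^{1-r/\max(\alpha_0,\alpha_n)}$.

\begin{lem}\label{l:hell}
Suppose that $\sqrt n(\chi_n-\chi_n^0)\to w$. If $\sqrt n\bar\varrho_n$ is bounded, so is $\sqrt n\|\sqrt{f_n}-\sqrt{f_n^0}\|_2$. If $\sqrt n\bar\varrho_n\to0$, then
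\[
\Big\|\sqrt n\big(\sqrt{f_n}-\sqrt{f_n^0}\big)-\tfrac12w^\top S\sqrt{f_n^0}\Big\|_2\to0.
\]
\end{lem}

\begin{proof}
Let $g_n^0$ and $g_n$ be the densities of the scaled shock $k^{-1/\alpha}\nu$ in the two models. Telescoping gives
\begin{equation}\label{tele}
f_n-f_n^0=k(g_n-g_n^0)*R_n,\qquad R_n=\frac1k\sum_{l=0}^{k-1}g_n^{*l}*(g_n^0)^{*(k-1-l)}.
\end{equation}
Fix $\underline\alpha\in(\alpha_0/2,\alpha_0)$ and put $\omega(x)=(1+|x|)^{-1-\underline\alpha}$. Note that $\omega*\omega\le K\omega$.

\emph{Smoothness.} For a regular density $g$, we have $1-|\widehat g(v)|=\int\{1-\cos(vx-\arg\widehat g(v))\}g(x)dx$. Restrict this integral to a whole number of periods, of total length comparable to $\max(1,1/|v|)$, starting at zero. By \eqref{regular} it is at least $c\min(1,|v|^\alpha)$. Also $|\widehat g(v)|\le M/|v|$. Together these give $|\widehat g(v)|\le(1+|v|^\alpha)^{-c}$. For $|u|\ge1$, it follows that
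\[
|\widehat R_n(u)|+|\widehat{f_n^0}(u)|\le2(1+|u|^{\underline\alpha}/k)^{-ck}.
\]
The right side decreases in $k$. For every $N$, it is therefore at most $K|u|^{-N}$ for large $n$. So each derivative of $R_n$ is uniformly bounded, and $f_n^0\to f$ uniformly. Proposition~\ref{p:exp} also gives $\widehat R_n\to e^\Psi$ pointwise.

\emph{Decay.} We claim that, for every $j\ge0$,
\begin{equation}\label{decay}
|R_n^{(j)}|\le K\omega.
\end{equation}
Let $\Xi$ be a sum of $k-1$ independent variables $\xi_i$, each with density $g_n$ or $g_n^0$. For $y\ge1$, the tail bounds and the centring give $k|E\xi_i\one_{|\xi_i|\le y}|\le Ky$ and $kE\xi_i^2\one_{|\xi_i|\le y}\le Ky^2$. Hence $E\exp(\pm y^{-1}\sum_i\xi_i\one_{|\xi_i|\le y})\le K$. On the event $|\xi_i|>y$, condition on the other variables and use the bound on the density of $\xi_i$. This yields
\[
\PP(|\Xi-x|\le1)\le Ky^{-1-\min(\alpha_0,\alpha_n)}+Ke^{-|x|/y}.
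\]
By averaging, the same bound holds for $\int_{x-1}^{x+1}R_n$. Taylor's formula and the equivalence of norms on polynomials give, for $0<h\le1$ and $N>j$,
\[
|R_n^{(j)}(x)|\le Kh^{-j-1}\int_{x-h}^{x+h}R_n+Kh^{N-j}\|R_n^{(N)}\|_\infty.
\]
For $|x|\ge1$ take $y=|x|^{1-\eps}$ and $h=|x|^{-\eps}$, with $\eps$ small and then $N$ large. This proves \eqref{decay}.

\emph{Lower bound.} In the model $F_0$, choose $C\ge1$ such that, with probability at least $1/2$, the first $k-1$ scaled shocks and their sum all lie in $[-C,C]$. For $|x|>2C$, the $k$ disjoint events on which exactly one scaled shock leaves $[-C,C]$ give $f_n^0(x)\ge\frac k2\inf_{|y-x|\le C}g_n^0(y)$. For $|x|\le2C$ we use the uniform convergence to $f$. Thus
\begin{equation}\label{lower}
f_n^0(x)\ge c(1+|x|)^{-1-\alpha_0}.
\end{equation}

\emph{Expansion.} Define
\[
\mathcal G_\chi R(x)=\int\{R(x-y)-R(x)+\one_{\alpha>1}\,yR'(x)\}\ell_\psi(y)\,dy+\sum_j\lambda_j(-1)^jR^{(j)}(x).
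\]
By the definition of the pseudomoments, $k(g_n*R_n-R_n)(x)-\mathcal G_{\chi_n}R_n(x)$ equals
\[
\int\Big\{R_n(x-y)-\sum_{0\le j<r}\frac{(-y)^j}{j!}R_n^{(j)}(x)\Big\}(kg_n-\ell_{\psi_n})(y)\,dy.
\]
Here $|kg_n-\ell_{\psi_n}|(y)\le M\bar\varrho_n|y|^{-1-r}$. By \eqref{decay}, the expression in braces is at most $K|y|^{\lfloor r\rfloor+1}\omega(x)$ for $|y|\le1$, and at most $K\omega(x-y)+K|y|^{\lfloor r\rfloor}\omega(x)$ for $|y|>1$. So the integral is at most $K\bar\varrho_n\omega(x)$. The same holds with $g_n^0$ and $\chi_n^0$. The same splitting, with $|\partial_\psi\ell_\psi(y)|\le K|y|^{-1-\alpha}(1+|\log|y||)$, gives $|\partial_\chi\mathcal G_\chi R_n|\le K\omega$ for $\psi$ near $\psi_0$. From \eqref{tele},
\[
|f_n-f_n^0|\le K(|\chi_n-\chi_n^0|+\bar\varrho_n)\,\omega.
\]
With \eqref{lower}, this bounds $n(\sqrt{f_n}-\sqrt{f_n^0})^2$ by $K(1+|x|)^{-1-2\underline\alpha+\alpha_0}$, which is integrable. This is the first assertion.

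If $\sqrt n\bar\varrho_n\to0$, then \eqref{tele} and Proposition~\ref{p:exp} show that the Fourier transform of $\sqrt n(f_n-f_n^0)$ converges to that of $w^\top Sf$. The decay of $\widehat R_n$ makes this convergence dominated. Hence $\sqrt n(\sqrt{f_n}-\sqrt{f_n^0})\to\frac12w^\top S\sqrt f$ pointwise, and so in $L^2$. Finally $S\sqrt{f_n^0}\to S\sqrt f$ in $L^2$, because it converges pointwise and the norms converge by \eqref{weak}.
\end{proof}

We also need laws with prescribed pseudomoments. Let $F_0\in\mathcal F(\psi_0,L)$ be regular with density $g_0$. For $(\psi,m)$ near $(\psi_0,m(F_0))$, put
\begin{equation}\label{sub}
g_{\psi,m}=g_0+(\ell_\psi-\ell)\one_{|x|>1}+P\,\one_{|x|\le1}.
\end{equation}
The polynomial $P$, of degree at most $\lfloor r\rfloor$, is chosen so that the total mass is one, the mean is zero if $\alpha_0>1$, and the pseudomoments are $m$. These conditions prescribe $\int_{-1}^1x^jP$ for $0\le j\le\lfloor r\rfloor$. So $P$ exists, and $P\to0$ as $(\psi,m)\to(\psi_0,m(F_0))$. On $|x|>1$ we have $g_{\psi,m}-\ell_\psi=g_0-\ell$. It follows that $g_{\psi,m}$ is the density of a law in $\mathcal F(\psi,L)$, which is regular with a fixed constant and tends to $F_0$ in total variation. Since $k^{-c}\log k\to0$, we also have
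\begin{equation}\label{drift}
\sqrt n\,(k^{1-j/\alpha_n}-k^{1-j/\alpha_0})\to0\qquad\text{if }j>\alpha_0\text{ and }\alpha_n-\alpha_0=O(n^{-1/2}).
\end{equation}

\subsection{Proof of the lower bound in Theorem~\ref{t:rate}}

We construct an admissible sequence with $\theta_n=\theta_0$ and $|\alpha_n-\alpha_0|\asymp\delta_n(\alpha_0)$, for which the Hellinger affinity between the two laws of the sample stays away from zero. Then $|\alpha_n-\alpha_0|\log n\to0$, so $\delta_n(\alpha_n)\asymp\delta_n(\alpha_0)$. Le Cam's inequality $\int\min(dP,dP')\ge\frac12(\int\sqrt{dP\,dP'})^2$ then gives the result. We split the values of $n$ into two sets.

Suppose first that $\sqrt n\,k^{1-r/\alpha_0}\le1$, so that $\delta_n(\alpha_0)\asymp n^{-1/2}$. In \eqref{sub} take $\alpha_n=\alpha_0-n^{-1/2}$, and leave $\beta$, $\gamma$ and $m$ unchanged. By \eqref{drift} and Lemma~\ref{l:hell}, the squared Hellinger distance between the two laws of $\eta_t$ is $O(1/n)$. The observations are the same function of $\eta_1,\dots,\eta_n$ in both models, so the affinity is bounded below.

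In the other case we adapt the construction of \citet{HW}. Put $X=(nk)^{1/(2r-\alpha_0)}$, $\delta=\eps X^{\alpha_0-r}$ and $\alpha_n=\alpha_0+\delta$, with a small fixed $\eps>0$. Then $\delta\asymp\delta_n(\alpha_0)$. The function $\ell^1(x)=(1+\delta/\alpha_0)(X/|x|)^\delta\ell(x)$ is a stable L\'evy density of index $\alpha_n$, with tail constants $c_\pm X^\delta$. It has the same mass as $\ell$ on $(X,\infty)$ and on $(-\infty,-X)$. On these sets $|\ell^1-\ell|\le K\delta\{1+\log(|x|/X)\}\ell$. Let
\[
g^1=g_0+(\ell^1-\ell)\one_{|x|>X}+c_n\,\mathrm{sgn}(x)\one_{X/2<|x|\le X}.
\]
Here $c_n=0$ if $\alpha_0<1$, and $c_n=O(\delta X^{-1-\alpha_0})$ restores the zero mean if $\alpha_0>1$. By \eqref{regular}, $g^1$ is a probability density, and
\begin{equation}\label{chi}
\int(g^1-g_0)^2/g_0\le K\delta^2X^{-\alpha_0}=K\eps^2/(nk).
\end{equation}
For $x\ge X$, its remainder in \eqref{hall} is that of $F_0$. For $1\le x<X$, the two remainders differ by at most
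\[
K\delta X^{-\alpha_0}+Kx^{-\alpha_0}\{(X/x)^\delta-1\}\le K\delta x^{-\alpha_0}(X/x)^{r-\alpha_0}=K\eps x^{-r}.
\]
So \eqref{hall} holds with the constant $L$ when $\eps$ is small.

Let $F_n$ be the image of this law under multiplication by $k^{1/\alpha_n-1/\alpha_0}$. The factor is at most one, so \eqref{hall} is preserved. As $\delta\log(nk)\to0$, we have $\psi_n\to\psi_0$. The observations are now the same function of $nk$ i.i.d.\ variables, with density $g_0$ in one model and $g^1$ in the other. By \eqref{chi}, the affinity is bounded below.\qed

\subsection{Proof of the lower bound in Theorem~\ref{t:eff}}

Fix $z=(v,w)$, with $v\in\R^{p+q}$ and $w=(w_\psi,(w_j)_{\alpha_0<j\le d})$. Put $w_j=0$ for $d<j<r$. Let $\theta_n=\theta_0+v/\sqrt n$, and let $F_n$ be given by \eqref{sub} with
\[
\psi_n=\psi_0+w_\psi/\sqrt n,\qquad m_j=m_j(F_0)+j!\,w_j\,k^{j/\alpha_n-1}/\sqrt n.
\]
Since $d<r_*$, we have $m\to m(F_0)$. So $F_n$ is well defined and tends to $F_0$ in total variation. By \eqref{drift}, $\sqrt n(\chi_n-\chi_n^0)\to w$. By \textbf{B}, $\sqrt n\bar\varrho_n\to0$.

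Let $f_{n,y}$ be the density of $e^{y/\sqrt n}\eta_t$ under $F_n$, and put
\[
\mathrm{err}_n(y)=\Big\|\sqrt n\big(\sqrt{f_{n,y}}-\sqrt{f_n^0}\big)-\tfrac12(w^\top S+y\zeta)\sqrt{f_n^0}\Big\|_2.
\]
Multiplying the shocks by $e^{y/\sqrt n}$ preserves regularity, adds $y/\sqrt n$ to $\log\gamma$, and changes each $\lambda_j$ by $o(n^{-1/2})$. Apply Lemma~\ref{l:hell} along convergent sequences of $y$. It shows that $\mathrm{err}_n\to0$ locally uniformly. Moreover $\mathrm{err}_n(y)\le K(1+|y|)$. To see this, split the dilation into $\lceil|y|\rceil$ equal steps and use the invariance of the Hellinger distance under dilations.

We now work under $(\tau_0,F_0)$, and write $E_{t-1}$ for the expectation given the past. The likelihood ratio of $(\tau_n,F_n)$ is $\prod_t(1+X_t)^2$, where
\[
X_t=\sqrt{f_{n,y_t}(\eta_t)/f_n^0(\eta_t)}-1,\qquad
y_t=\sqrt n\log\frac{\sigma_t(\theta_n)}{\sigma_t(\theta_0)}=v^\top D_t(\theta_0)+O(N_tn^{-1/2}).
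\]
The $y_t$ are predictable and have bounded fourth moments. Hence $\sup_tE\,\mathrm{err}_n(y_t)^2\to0$, and
\[
\sum_tE\Big[X_t-\frac{v^\top D_t(\theta_0)\zeta(\eta_t)+w^\top S(\eta_t)}{2\sqrt n}\Big]^2\to0.
\]
We finish as in \citet{Sw}. By this approximation and Lemma~\ref{l:vol}, $\max_t|X_t|\to0$, and both $\sum X_t^2$ and $\sum E_{t-1}X_t^2$ converge to $z^\top J_dz/4$, all in probability. Also $2\sum(X_t-E_{t-1}X_t)=z^\top\GG_n(\psi_0)+o_P(1)$. Since $f_n^0>0$, we have $2E_{t-1}X_t=-E_{t-1}X_t^2$. Therefore
\[
2\sum_t\log(1+X_t)=z^\top\GG_n(\psi_0)-\tfrac12z^\top J_dz+o_P(1),\qquad\GG_n(\psi_0)\tolaw\mathcal N(0,J_d).
\]
The experiments indexed by $z$ are thus locally asymptotically normal with information $J_d$. In such experiments, the local asymptotic minimax risk for a linear function $\Pi z$ is at least $\int\mathsf L\,d\mathcal N(0,\Pi J_d^{-1}\Pi^\top)$, even when the maximum is taken over finite sets of $z$ \citep[Theorem~3.11.5]{VW}. Taking $\Pi z=(v,w_\psi)$ gives the inequality. Equality for $\hat\tau$ follows from part (i).\qed

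\subsection{Proof of Theorem~\ref{t:cost}}

We write $\alpha=\alpha_0$. If $\beta_0=0$, symmetry and unimodality give $xf'(x)\le0$. Integrating by parts,
\[
\int\zeta f''=-\int\frac{xf'f''}f=\frac12\int\frac{f'^2}f-\frac12\int\frac{xf'^3}{f^2}>0.
\]
The score of $\lambda_2$ is thus correlated with the scale score. The Schur complement formula proves (i).

For the other parts, write $\|\varphi\|^2=E\varphi(Z)^2$. By orthogonal projection,
\[
V_d=\min\{\|\varphi\|^2:\ E\varphi(Z)S(Z)=\mathsf e_1\}.
\]
Given $\varphi$, put $G(y)=E\varphi(y+Z)$ and $H(y)=G(y)-G(0)-\one_{\alpha>1}\,yG'(0)$. The density $f*f$ is a dilation of $f$, so $f*f\le Kf$. Hence $\|G\|\le K\|\varphi\|$, and the same bound holds with $|\varphi|$ in place of $\varphi$. Now $Sf=\partial_\chi\mathcal G_\chi f$. By these bounds and \eqref{derf}, Fubini's theorem applies and gives
\[
E\varphi(Z)S(Z)=\Big(\int H\,\partial_\psi\ell_\psi,\ \big(H^{(j)}(0)\big)_{\alpha<j\le d}\Big).
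\]
The derivatives of $\ell_\psi$ in $\beta$ and $\log\gamma$ span the same space as $\ell\one_{y>0}$ and $\ell\one_{y<0}$. Modulo this space, $\partial_\alpha\ell_\psi=-\ell\log|y|$. The constraints are therefore $H^{(j)}(0)=0$ for $j\le d$, and
\begin{equation}\label{con}
\mathcal T(H):=\Big(\int_{y>0}H\ell,\ \int_{y<0}H\ell,\ \int H\ell\log|y|\Big)=(0,0,-1).
\end{equation}

\emph{Lower bound in (ii).} Let $\alpha'=\alpha/(\alpha-1)$. As $\alpha>1$, the function $\Psi$ is $C^1$ with a locally integrable second derivative. For complex $z$, the function $u\mapsto e^{iuz+\Psi(u)}$ and its second derivative have $L^1$ norm at most $Ke^{K|z|^{\alpha'}}$. So $f$ is entire, and $|f(x-z)|\le Ke^{K|z|^{\alpha'}}/(1+x^2)$ for real $x$. Since $\int(1+x^2)^{-2}f^{-1}<\infty$, the Cauchy--Schwarz inequality applied to $G(z)=\int\varphi(x)f(x-z)dx$ shows that $H$ is entire, with
\[
|H(z)|\le K\|\varphi\|e^{K_1|z|^{\alpha'}}
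\]
for a fixed $K_1$. Suppose that the constraints hold. Then $H$ has a zero of order at least $d+1$ at the origin. Apply the Schwarz lemma on the disc of radius $d^{1/\alpha'}$. With $R=e^{-K_1}d^{1/\alpha'}$, it gives
\[
|H(y)|\le K\|\varphi\|\,|y/R|^{d+1}\le K\|\varphi\|(y/R)^2\qquad(|y|\le R).
\]
Take $d$ so large that $R\ge1$. In the identity $yG'(0)=G(y)-G(0)-H(y)$, take $L^2(f)$ norms on $[-R,R]$. This gives $|G'(0)|\le K\|\varphi\|R^{\alpha/2-1}$. By \eqref{con},
\[
1=\Big|\int H(y)\ell(y)\log(|y|/R)\,dy\Big|.
\]
The interval $[-R,R]$ contributes at most $K\|\varphi\|R^{-\alpha}$. Outside it, $\ell\le Kf$. There the terms $G(y)$, $G(0)$ and $yG'(0)$ each contribute at most $K\|\varphi\|R^{-\alpha/2}$, the first by the Cauchy--Schwarz inequality. Hence $\|\varphi\|^2\ge cR^\alpha\ge cd^{\alpha-1}$.

\emph{Upper bound in (ii).} Now put $R=d^{1-1/\alpha}$, and fix an integer $M\ge|\Psi(1)|+2$. We build a bump function by convolving uniform densities, as in \citet[Section~1.3]{Ho}. Let $U_l$ be independent and uniform on $[-1,1]$, and let $b$ be the density of
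\begin{equation}\label{bump}
y_0+\sum_{l=-3}^0U_l+\sum_{l=1}^{Md}\frac eR\Big(\frac Ml\Big)^{1/\alpha}U_l.
\end{equation}
The sum of the coefficients is bounded in $d$. We can thus fix $y_0$ so that $b$ is supported in $[1,2y_0]$ for all $d$. The $l$th term of the last sum contributes to $|\widehat b(v)|$ a factor at most $\min\{1,R(l/M)^{1/\alpha}/(e|v|)\}$. Since $(d/R)^\alpha=d$,
\begin{equation}\label{bhat}
|\widehat b(v)|\le e\min(1,v^{-4})e^{-M|v/R|^\alpha}\quad(|v|\le d),\qquad
|\widehat b(v)|\le v^{-4}\Big(\frac d{e|v|}\Big)^{Md}\quad(|v|\ge d).
\end{equation}
As $b$ vanishes near zero, $\int v^j\widehat b=0$ for $j\le d$. So $|\int_{-d}^d(v/d)^j\widehat b|\le e^{-Md}$ for these $j$.

Let $P$ be the orthogonal projection of $\widehat b$ on the polynomials of degree at most $d$ in $L^2[-d,d]$. The $j$th Legendre polynomial is bounded by one on $[-1,1]$, and the absolute values of its coefficients add up to at most $3^j$. Hence $|P|\le Kd\,3^de^{-Md}$ on $[-d,d]$. Define the real function $b_1$ by $\widehat{b_1}=(\widehat b-P)\one_{[-d,d]}$. Then $b_1^{(j)}(0)=0$ for $j\le d$, and
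\begin{equation}\label{weight}
\int(1+v^2)|\widehat{b_1}(v)|\,e^{|\Psi(v/R)|}dv\le K.
\end{equation}
Also $\int(1+v^2)|\widehat{b_1}-\widehat b|\to0$, so $|b_1-b|\le o(1)\min(1,y^2)$ as $d\to\infty$.

Apply $\mathcal T$ to $b(y)$, $b(y/2)$ and $b(-y)$. The three resulting vectors are bounded, and their determinant has modulus $2^{-\alpha}(\log2)(c_-/c_+)(\int b\ell)^3\ge c$. For large $d$, there is therefore a combination $B$ of $b_1(y)$, $b_1(y/2)$ and $b_1(-y)$, with bounded coefficients, such that $\mathcal T(B)=(0,0,-1)$. It also satisfies \eqref{weight}. Put
\[
\varphi(x)=\frac{R^\alpha}{2\pi}\int e^{-ivx/R}\,\widehat B(v)\,e^{-\Psi(-v/R)}dv.
\]
Then $G(y)=H(y)=R^\alpha B(y/R)$, and all the constraints hold. By \eqref{weight} and $|e^z-1|\le|z|e^{|z|}$, we have $|\varphi-G|\le K$. Moreover $|G(y)|\le KR^\alpha\min(1,y^2/R^2)$, so $\|G\|^2\le KR^\alpha$. Thus $V_d\le KR^\alpha=Kd^{\alpha-1}$.

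\emph{Proof of (iii).} If $\alpha<1$, then $\sum_ll^{-1/\alpha}<\infty$. In \eqref{bump} take $R=1$ and let the last sum run over all $l\ge1$. For a suitable $y_0$, the density $b$ has compact support in $[1,\infty)$, and the first bound in \eqref{bhat} holds for all $v$. So \eqref{weight} holds with $b_1=b$. The same construction gives one bounded function $\varphi$ for which $H$ vanishes near zero and satisfies \eqref{con}. Hence $V_d\le\|\varphi\|^2$ for every $d$.\qed

\end{document}
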